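# High-dimensional Asymptotics of Continual Ridge Regression on Recurring Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner often meets the same tasks more than once. When $T$ noisy datasets are presented repeatedly in a fixed order, continual ridge regression approaches a cycle of $T$ estimators. We derive the exact prediction risk and training losses of this cycle when the dimension is proportional to the sample sizes, for covariance matrices that need not commute. If the covariances commute, the test error on every task, at every point of the cycle, is within an explicit factor of that of joint training, however many tasks there are. For tasks of equal size and scale and of large effective rank, the sharp factor is two, uniformly in the regularization parameter. Without commutativity, the average risk can instead grow linearly in $T$. For identically distributed tasks, we also obtain the loss between two visits in closed form and find sharp limits on its shape. In particular, it is always increasing when the condition number is at most two, and this threshold cannot be raised.

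## 1. Introduction

A continual learner keeps none of its old data, so fitting a new task can undo what it has learned (McCloskey and Cohen, 1989). Continual ridge regression limits this damage by penalizing the distance to the previous estimator (Li et al., 2023). Zhao, Su and Yang (2025) computed its limiting risk in the proportional regime for commuting task covariances. In their setting each task is seen once. The error is then built from independent resolvents, which can be averaged out one at a time.

Suppose instead that the tasks come back, as when a model is passed around several sites that cannot pool their data. Each resolvent then appears infinitely often, and the iterates approach a limit cycle. Does such repetition cure forgetting? More precisely, how far is the cycle from joint training, and what happens to a task between two visits? Our contributions are as follows.

- **Exact asymptotics.** We determine the prediction risk and all training losses of the limit cycle from $T$ scalar equations and one $T\times T$ linear system (Theorem 2). The covariances need not commute, and the single-pass estimator is a special case.

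- **The price of recurrence.** For commuting covariances, we bound every test error in the cycle by an explicit multiple of the joint test error (Theorem 3). The multiple depends on neither the number of tasks nor their order, and it is asymptotically attained (Proposition 5). Commutativity is essential here. Without it, the bound survives in harmonic mean for the tasks just visited, but the risk on older tasks can be of order $T$ (Proposition 6).

- **Sharp limits on the forgetting curve.** For identically distributed tasks, the training loss on a task increases for at least half a cycle, and for the whole cycle if the condition number is at most two. At most a fraction $1-(T-1)/\lfloor T^2/4\rfloor$ of its rise is recovered before the next visit. The threshold two and this fraction are both optimal (Theorem 7).

### 1.1 Related Works

The closest work is Zhao, Su and Yang (2025). Karpel et al. (2026) and Karpel and Soudry (2026) obtained exact risks and optimal regularization strengths in related high-dimensional models, including task-dependent coefficients and diagonal penalties. These analyses concern fresh data at every step.

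Cyclic orders have mostly been studied through worst-case bounds. Evron et al. (2022) and Swartworth et al. (2023) considered jointly realizable tasks, where the cycle reduces to a point. Cai and Diakonikolas (2024) bounded the training error of incremental proximal methods. Limit cycles for inconsistent systems are classical for the Kaczmarz method (Eggermont et al., 1981; Censor et al., 1983). These works do not give the statistical risk of the cycle.

For random designs with reused data, dynamical mean-field theory describes gradient methods over a fixed horizon (Gerbelot et al., 2024). Lok et al. (2024) studied the mean iterate under reshuffling and computed a limiting spectrum numerically for two batches. De Sa et al. (2026) used resolvents to compute the decay of the test loss over epochs for shuffle-once updates. Our object is the noisy cycle that remains after this decay, for any number of anisotropic tasks.

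Yang et al. (2024) observed in cyclically trained neural networks that the loss on a task can fall before the task returns, and named this *anticipatory recovery*. Section 4 gives sharp limits on this effect in our model.

Our proofs use the leave-one-out method (Bai and Silverstein, 2010; El Karoui, 2018), deterministic equivalents for several covariance classes (Couillet et al., 2011), and a fixed-point comparison in the style of Yates (1995). We apply these to one non-symmetric block matrix that encodes the entire cycle.

### 1.2 Organizations and Notations

Section 2 defines the limit cycle. Section 3 contains the main theorem, the comparison with joint training, and two examples. Section 4 studies forgetting curves, and Section 5 concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{Sym}M=(M+M^\top)/2$. Task indices are read modulo $T$. Positive constants $c,C$ do not depend on $p$ and may change between lines.

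## 2. Continual Ridge Regression on Recurring Tasks

There are $T\ge2$ datasets $\mathcal D_t=(X_t,y_t)$ with
$$y_t=X_t\beta+\epsilon_t,\qquad X_t\in\mathbb R^{n_t\times p}.$$
Let $N=\sum_t n_t$, $\hat\Sigma_t=X_t^\top X_t/n_t$ and $A_t=\lambda_t(\hat\Sigma_t+\lambda_tI)^{-1}$. Starting from $\hat\beta^{(0)}=0$, step $m$ uses the task $t\equiv m \pmod T$:
$$\hat\beta^{(m)}=\arg\min_b\Big\{\frac1{n_t}\|X_tb-y_t\|^2+\lambda_t\|b-\rho_t\hat\beta^{(m-1)}\|^2\Big\}.\tag{1}$$

Continual ridge regression is the case $\rho_t\equiv1$. We allow $\rho_t\in[0,1]$ to cover two more cases. A common value $\rho<1$ is weight decay, which produces a cycle even when $N<p$. The choice $\rho_1=0$, $\rho_2=\dots=\rho_T=1$ restarts every pass and gives the single-pass estimator.

We evaluate an estimator by its prediction risk and its training loss:
$$R_X(\hat\beta;\Sigma_0)=\mathbb E\big[(\hat\beta-\beta)^\top\Sigma_0(\hat\beta-\beta)\mid X\big],\qquad L_X(\hat\beta;\mathcal D_s)=\frac1{n_s}\mathbb E\big[\|X_s\hat\beta-y_s\|^2\mid X\big].$$
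Its test error on task $s$ is $\operatorname{Err}_s(\hat\beta)=\sigma^2+R_X(\hat\beta;\Sigma_s)$, where $\sigma^2$ is the noise variance and $\Sigma_s$ is the covariance of task $s$.

Define a matrix $K$ and a vector $f$ on $(\mathbb R^p)^T$ by
$$(Kv)_t=v_t-\rho_tv_{t-1},\qquad f_t=-(1-\rho_t)\beta,$$
and put $M=K+\operatorname{diag}(\hat\Sigma_t/\lambda_t)$.

**Lemma 1.** *Suppose that some $\rho_t<1$, or that $cI\preceq\sum_t\hat\Sigma_t\preceq CI$. Then $\operatorname{Sym}K\succeq0$ and $\operatorname{Sym}M\succeq c'I$, with $c'>0$ independent of $p$. As $r\to\infty$, $\hat\beta^{(rT+t)}$ converges to a limit $\hat\beta_t^\infty$ at a geometric rate independent of $p$. The errors $e_t=\hat\beta^\infty_t-\beta$ solve*
$$Me=f+\big(X_t^\top\epsilon_t/(n_t\lambda_t)\big)_{t=1}^T.\tag{2}$$

We call $(\hat\beta_1^\infty,\dots,\hat\beta_T^\infty)$ the *limit cycle*. Each dataset is used infinitely often in (1), but enters only one block of (2).

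## 3. Asymptotics of the Limit Cycle

### 3.1 The Main Theorem

**Assumption 1.** $X_t=Z_t\Sigma_t^{1/2}$. The entries of $Z_1,\dots,Z_T$ are i.i.d. from a fixed law with mean zero, variance one and finite eighth moment. The noise variables are i.i.d. and independent of the designs, with mean zero and variance $\sigma^2>0$.

**Assumption 2.** The parameters $T$, $\lambda_t>0$ and $\rho_t$ are fixed, and $p/n_t\to\gamma_t\in(0,\infty)$. The norms of $\beta,\Sigma_0,\Sigma_1,\dots,\Sigma_T$ are bounded.

**Assumption 3.** Either some $\rho_t<1$, or $\sum_t\hat\Sigma_t\succeq cI$ with probability tending to one.

The second alternative concerns the pooled data, so every single task may be overparameterized. It holds if $\lim p/N<1$, all $\Sigma_t\succeq cI$, and either the $\Sigma_t$ are equal or the entries are Gaussian (Appendix B.1).

For $\kappa\in(0,\infty)^T$, let
$$\bar G=\big(K+\operatorname{diag}(\kappa_t\Sigma_t)\big)^{-1},\qquad \bar e=\bar Gf,\tag{3}$$
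with blocks $\bar G_{ts}$ and $\bar e_t$. We choose $\kappa$ to solve
$$\frac1{\kappa_t}=\lambda_t+\frac1{n_t}\operatorname{Tr}(\Sigma_t\bar G_{tt}),\qquad t=1,\dots,T.\tag{4}$$
Next, define
$$\Omega_{tu}=\bar e_t\bar e_u^\top+\sum_{s=1}^T\frac{\kappa_s^2V_s}{n_s}\,\bar G_{ts}\Sigma_s\bar G_{us}^\top,\qquad k_{ts}=\frac{\kappa_s}{n_s}\operatorname{Tr}(\Sigma_s\bar G_{ts}),\tag{5}$$
where $V_1,\dots,V_T$ solve the linear system
$$V_t=\sigma^2+\operatorname{Tr}(\Sigma_t\Omega_{tt}).\tag{6}$$

**Theorem 2.** *Under Assumptions 1–3, the systems (4) and (6) have unique solutions for all large $p$. For all $s,t$,*
$$R_X(\hat\beta_t^\infty;\Sigma_0)=\operatorname{Tr}(\Sigma_0\Omega_{tt})+o_P(1),$$
$$L_X(\hat\beta_t^\infty;\mathcal D_s)=\sigma^2(1-k_{ts})^2+\operatorname{Tr}\big[\Sigma_s(\Omega_{tt}-2k_{ts}\Omega_{ts}+k_{ts}^2\Omega_{ss})\big]+o_P(1).$$

The proof is in Appendix A. The average risk and the backward and forward transfer of the cycle are linear combinations of prediction risks, so their asymptotics follow. By Lemma 1, the formulas also hold after $r$ passes whenever $r\to\infty$ with $p$, however slowly.

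For a single pass, $\bar G$ is block triangular. Then (4) separates into the $T$ Marčenko–Pastur equations used by Zhao, Su and Yang (2025). Recurrence couples these equations.

### 3.2 The Price of Recurrence

Let $\hat\beta^{\rm joint}$ be the least squares estimator from the pooled data. Define
$$\Lambda_+=\max_t\big\{n_t\lambda_t+\operatorname{Tr}\Sigma_t\big\},\qquad \Lambda_-=\min_t\Big\{n_t\lambda_t+\big(\tfrac12\operatorname{Tr}\Sigma_t-n_t\|\Sigma_t\|\big)_+\Big\},\qquad \Gamma=\frac{\Lambda_+}{\Lambda_-}.$$

**Theorem 3.** *Let Assumptions 1–3 hold with $\rho_t\equiv1$.*

*(i) If $\Sigma_1,\dots,\Sigma_T$ commute, then for all $s,t$,*
$$\operatorname{Err}_s(\hat\beta^{\rm joint})\le\operatorname{Err}_s(\hat\beta_t^\infty)\le\Gamma\operatorname{Err}_s(\hat\beta^{\rm joint})+o_P(1).$$
*The first inequality holds whenever the pooled design has rank $p$.*

*(ii) For arbitrary covariances,*
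$$\Big(\sum_t\frac{n_t/N}{\operatorname{Err}_t(\hat\beta_t^\infty)}\Big)^{-1}\le\Gamma\,\frac{\sigma^2}{1-p/N}+o_P(1).$$
*The same harmonic mean for $\hat\beta^{\rm joint}$ equals $\sigma^2/(1-p/N)+o_P(1)$.*

Suppose the tasks share $n$, $\lambda$ and the value of $\operatorname{Tr}\Sigma_t$, and have effective ranks $\operatorname{Tr}\Sigma_t/\|\Sigma_t\|\ge2n/\delta$ for some $\delta\in(0,1)$. Then
$$\Gamma\le\frac{2}{1-\delta}\qquad\text{for every }\lambda>0\text{ and every }T.$$
For commuting tasks, an untuned learner that stores one vector therefore ends within about twice the joint test error on every task.

A factor two over the noise level is familiar from normalized LMS on fresh data (Slock, 1993). Here the factor multiplies the whole joint error, which diverges as $p/N\to1$.

### 3.3 Examples

#### 3.3.1 Identical Covariance Matrices

Let all tasks share $n$, $\lambda$, $\rho\in(0,1]$ and a covariance $\Sigma$ with $cI\preceq\Sigma\preceq CI$. Suppose that $p/n\to\gamma$ and that the spectral distribution of $\Sigma$ converges to $H$. Call the parameters *admissible* if $\rho<1$ or $\gamma<T$.

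Put $a=a(s)=1/(1+\kappa s)$ and $b=\rho a$. For $0\le j\le T-1$, define
$$k_j=\gamma\int\frac{(1-a)b^j}{1-b^T}\,dH,\qquad c_j=\gamma\int\frac{(1-a)^2(b^j+b^{T-j})}{(1-b^2)(1-b^T)}\,dH,\qquad d_j=c_0-c_j,$$
where $\kappa>0$ is the unique root of
$$\lambda\kappa+k_0=1.\tag{7}$$

**Corollary 4.** *Under Assumptions 1–2 and for admissible parameters, let*
$$V=\frac{\sigma^2+(1-\rho)^2\beta^\top\Sigma\big((1-\rho)I+\kappa\Sigma\big)^{-2}\beta}{1-c_0}.$$
*Then $\operatorname{Err}_s(\hat\beta_t^\infty)=V+o_P(1)$ for all $s,t$, and*
$$L_X(\hat\beta^\infty_{s+j};\mathcal D_s)=V\ell_j+o_P(1),\qquad \ell_j=(1-k_j)^2+2k_jd_j.\tag{8}$$

**Remark.** Take $\Sigma=I$ and $\rho=1$, and let $T\to\infty$ with $\lambda$ and $\alpha=T/\gamma>1$ fixed. By (7), $\kappa T\to\alpha\theta$, where $\theta>0$ solves $\theta=1-e^{-\alpha\theta}$. Hence $c_0\to1-\theta/2$ and $V\to2\sigma^2/\theta$. This $\theta$ is the relative size of the giant component in an Erdős–Rényi graph of mean degree $\alpha=\lim N/p$.

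Corollary 4 also shows that Theorem 3 is sharp at every value of $p/N$.

**Proposition 5.** *Fix $\phi\in(0,1)$ and $\rho=1$. Let $\gamma=\phi T$ and $\varepsilon=T^{-1/2}$. Let $\Sigma$ have eigenvalues $1$ and $\varepsilon^2$ in limiting proportions $\varepsilon$ and $1-\varepsilon$. As $p\to\infty$ and then $T\to\infty$, for any choice of $\lambda=\lambda(T)>0$,*
$$\frac{\operatorname{Err}_s(\hat\beta_t^\infty)}{\Gamma\operatorname{Err}_s(\hat\beta^{\rm joint})}\longrightarrow1.$$
*If $\lambda$ is fixed, then $\Gamma\to2$.*

#### 3.3.2 Rotating Covariance Matrices

Evron et al. (2022) used slowly rotating tasks to produce worst-case forgetting without noise. In a closed cycle, such tasks also accumulate noise.

**Proposition 6.** *Let the entries be Gaussian, $p$ even, $n_t=p$, $\lambda_t=\rho_t=1$, and*
$$\Sigma_t=u_tu_t^\top\otimes I_{p/2},\qquad u_t=\big(\cos(2\pi t/T),\ \sin(2\pi t/T)\big)^\top.$$
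*Then $\Gamma=3/2$. There is an absolute $c>0$ such that, for all large $T$ and up to $o_P(1)$ terms,*
$$R_X(\hat\beta^{\rm joint};\Sigma_s)=\frac{\sigma^2}{T-1},\qquad R_X(\hat\beta_s^\infty;\Sigma_s)\le\sigma^2,\qquad\frac1T\sum_{s=1}^TR_X(\hat\beta_T^\infty;\Sigma_s)\ge c\sigma^2T.$$

Thus both the average risk and the backward transfer are at least of order $T$, although every task is fitted well when it is visited.

## 4. Forgetting Curves

We return to identical covariances. The test error is constant along the cycle, but the training loss (8) is not. Its shape $(\ell_j)$ depends on neither $\beta$ nor $\sigma^2$.

The term $(1-k_j)^2$ increases as the fit to a task is overwritten. In the second term, $2Vd_j$ is the limiting mean squared $\Sigma$-distance between estimators $j$ steps apart. It decreases after the midpoint, because the cycle must close. A similar cancellation of updates over an epoch is known for SGD (Kühn and Rosenow, 2023).

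Following Yang et al. (2024), define the recovery score
$$\mathrm{RS}=\frac{\max_j\ell_j-\ell_{T-1}}{\max_j\ell_j-\ell_0},$$
and write $\mu_i=\int s^i\,dH(s)$.

**Theorem 7.** *The following hold for admissible parameters.*

*(i) $\ell_0<\ell_1<\dots<\ell_{\lceil T/2\rceil}$. In particular, recovery requires at least four tasks.*

*(ii) If $H$ is supported in an interval $[s_0,2s_0]$, then $\ell_0<\dots<\ell_{T-1}$. For every $\chi>2$, there are a law $H$ on $\{1,\chi\}$ and admissible parameters with $\rho=1$ such that $\ell_{T-1}<\ell_{T-2}$.*

*(iii) Fix $T,\lambda,H$, and let $(\gamma,\rho)\to(\phi T,1)$ through admissible values, where $\phi\ge1$. Then*
$$\ell_j/\kappa^2\longrightarrow(\lambda+j\phi\mu_1)^2+j(T-j)\phi\mu_2.$$
*The limiting curve falls at its last step if and only if $(T-3)\mu_2>(2T-3)\phi\mu_1^2+2\lambda\mu_1$.*

*(iv) For each $T$, the supremum of $\mathrm{RS}$ over all admissible parameters is*
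$$1-\frac{T-1}{\lfloor T^2/4\rfloor}.$$
*The supremum is unchanged if we require $\rho=1$.*

For many tasks and small $\lambda$, the criterion in (iii) is approximately $N>2(\operatorname{Tr}\Sigma)^2/\operatorname{Tr}\Sigma^2$. Near interpolation, recovery therefore begins when the total sample size exceeds twice the effective dimension.

## 5. Conclusions

We determined the high-dimensional risk and training losses of continual ridge regression on recurring tasks. Under commuting covariances, repetition brings the learner within a sharp explicit factor of joint training. Under non-commuting covariances, the gap can be arbitrarily large. For identically distributed tasks, the loss between visits has a closed form whose monotonicity and recovery obey sharp bounds.

Our limits hold in probability, and statements about large $T$ take $p\to\infty$ first. We have not described the risk after a fixed number of passes greater than one. That would be needed to decide when to stop revisiting the tasks.

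## Appendix A. Technical Results for Main Proofs

### A.1 A General Resolvent Model

We treat the limit cycle and the joint estimator together. Let $J_1,\dots,J_T$ be deterministic $p'\times p$ matrices with orthonormal columns, where $p'\le Tp$. Let $K$ and $f$ be deterministic and bounded, with $\operatorname{Sym}K\succeq0$. Here the $\lambda_t$ may vary with $p$ in a compact subset of $(0,\infty)$. Set
$$M=K+\sum_t\frac{J_t\hat\Sigma_tJ_t^\top}{\lambda_t},\qquad e=M^{-1}\Big(f+\sum_t\frac{J_tX_t^\top\epsilon_t}{n_t\lambda_t}\Big).$$
Write $S_t=J_t\Sigma_tJ_t^\top$, $D=\sum_t\kappa_tS_t$, $\bar G=(K+D)^{-1}$ and $\bar e=\bar Gf$. We read (4)–(6) with $\bar G_{ts}=J_t^\top\bar GJ_s$ and $\bar e_t=J_t^\top\bar e$.

**Theorem 8.** *Suppose that Assumptions 1–2 hold and that $\operatorname{Sym}M\succeq cI$ with probability tending to one. Then the conclusions of Theorem 2 hold with $\beta+J_t^\top e$ in place of $\hat\beta_t^\infty$. Moreover, the $\kappa_t$ stay in a compact subset of $(0,\infty)$.*

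Theorem 2 follows from Lemmas 1 and 12 by taking $J_t$ to be the embedding of the $t$-th block.

Since $\operatorname{Sym}M\succeq0$ always, the hypothesis gives $\mathbb E\operatorname{Sym}M\succeq cI/2$ for large $p$. Hence $\operatorname{Sym}(K+D)\succ0$, and $\|\bar G\|$ is bounded uniformly in $p$ on compact sets of $\kappa$.

Let $U=[\sqrt{\kappa_1}J_1\Sigma_1^{1/2},\dots,\sqrt{\kappa_T}J_T\Sigma_T^{1/2}]$, so that $UU^\top=D$. Put $W=U^\top\bar GU$ and $w_{st}=\|W_{st}\|_F^2$. Then
$$W+W^\top-2WW^\top=U^\top\bar G(K+K^\top)\bar G^\top U\succeq0,\tag{9}$$
and likewise $W+W^\top\succeq2W^\top W$. It follows that $\operatorname{Sym}W\succeq0$, $\|W\|\le1$, and
$$\sum_tw_{st}\le\operatorname{Tr}W_{ss},\qquad\sum_tw_{ts}\le\operatorname{Tr}W_{ss}.\tag{10}$$
With $Y_t=\kappa_tV_t/n_t$, the systems (4) and (6) become
$$\operatorname{Tr}W_{ss}=n_s(1-\lambda_s\kappa_s),\qquad n_sY_s-\sum_tw_{st}Y_t=\kappa_s(\sigma^2+\bar e_s^\top\Sigma_s\bar e_s).\tag{11}$$

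For $x_t=\log\kappa_t$, define
$$\Phi(x)=\frac1p\Big[\sum_tn_t(\lambda_te^{x_t}-x_t)+\log\det(K+D)\Big].$$

**Lemma 9.** *The solutions of (4) are the critical points of $\Phi$, and there is at most one. If $\tilde x$ lies in a fixed compact set and $\|\nabla\Phi(\tilde x)\|$ is small enough, there is a critical point within distance $C\|\nabla\Phi(\tilde x)\|$ of $\tilde x$. At this point, (6) has a positive solution and its coefficient matrix has a bounded inverse.*

*Proof.* Differentiation gives
$$p\,\partial_s\Phi=n_s(\lambda_s\kappa_s-1)+\operatorname{Tr}W_{ss},$$
$$p\,\partial_s\partial_t\Phi=\mathbf 1_{s=t}\,(n_s\lambda_s\kappa_s+\operatorname{Tr}W_{ss})-\operatorname{Tr}(W_{st}W_{ts}).$$
By (10), $\sum_t|\operatorname{Tr}(W_{st}W_{ts})|\le\frac12\sum_t(w_{st}+w_{ts})\le\operatorname{Tr}W_{ss}$. Diagonal dominance yields $\nabla^2\Phi\succeq\operatorname{diag}(n_s\lambda_s\kappa_s/p)$, which proves uniqueness.

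On the unit ball around $\tilde x$ we have $\nabla^2\Phi\succeq cI$. Unless the gradient already vanishes, $\Phi>\Phi(\tilde x)$ on the sphere of radius $3\|\nabla\Phi(\tilde x)\|/c\le1$. So $\Phi$ has a minimum inside this sphere.

Finally, the nonnegative matrix $(w_{st}/n_s)$ has row sums at most $1-\lambda_s\kappa_s$. A Neumann series in (11) gives the last claim. ∎

### A.2 Proof of Theorem 8

Both $R_X$ and $L_X$ depend on the noise only through its variance. We may therefore take the noise to be $\pm\sigma$ with equal probabilities. In Steps 1–3 we assume that $\operatorname{Sym}K\succeq\eta I$ for a fixed $\eta>0$. Step 4 removes this assumption.

Index the samples by $i$. For a sample $(x_i,\epsilon_i)$ of task $t$, let $\xi_i=J_tx_i$. Put $G=M^{-1}$. A superscript $i$ means that sample $i$ is deleted, with all other weights unchanged.

The matrices $G$ and $G^i$ have norm at most $1/\eta$ and positive symmetric parts. Multiplying the equation for $e$ by $e^\top$ and using $z(\epsilon_i-z)\le\sigma^2/4$ gives
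$$\eta\|e\|^2\le\|f\|\|e\|+\sum_t\frac{\sigma^2}{4\lambda_t}.$$
Thus $\|e\|\le C$ deterministically, and the same holds after deleting samples.

Let $\theta_i=(n_t\lambda_t+\xi_i^\top G^i\xi_i)^{-1}\in(0,C/p]$ and $h_i=\xi_i^\top e^i-\epsilon_i$. The Sherman–Morrison formula gives
$$\begin{aligned}
G&=G^i-\theta_iG^i\xi_i\xi_i^\top G^i,&\qquad G\xi_i/(n_t\lambda_t)&=\theta_iG^i\xi_i,\\
e&=e^i-\theta_ih_iG^i\xi_i,&(\xi_i^\top e-\epsilon_i)/(n_t\lambda_t)&=\theta_ih_i.
\end{aligned}\tag{12}$$
By Lemma 10, $h_i$ and $\|\xi_i\|/\sqrt p$ are bounded in $L^8$. Hence $\|e-e^i\|=O(p^{-1/2})$ in $L^4$.

Let $B$ be deterministic with bounded norm. Deleting sample $i$ changes $p^{-1}\operatorname{Tr}(BG)$ by at most $C\|\xi_i\|^2/p^2$. It changes $e^\top Be$ by at most
$$Cp^{-1}|h_i|\,\big|e^{i\top}(B+B^\top)G^i\xi_i\big|+C\|e-e^i\|^2.$$
Both bounds are $O(1/p)$ in $L^2$. By Lemma 11,
$$\operatorname{Var}\big(p^{-1}\operatorname{Tr}(BG)\big)+\operatorname{Var}(e^\top Be)=O(1/p).\tag{13}$$
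The errors below are uniform in $i$, because samples within a task are exchangeable.

**Step 1: The resolvent.** Define $\tilde\kappa_t=(\lambda_t+\mathbb E\operatorname{Tr}(S_tG)/n_t)^{-1}\in[c,C]$, and let $\tilde D,\tilde G$ be the corresponding deterministic matrices. The bounded variables $n_t\theta_i-\tilde\kappa_t$ tend to zero in probability, by Lemma 10 and (13). They therefore tend to zero in every $L^r$ with $r<\infty$.

The resolvent identity and (12) give
$$\operatorname{Tr}B(G-\tilde G)=\operatorname{Tr}(\tilde D\tilde GBG)-\sum_i\theta_i\,\xi_i^\top\tilde GBG^i\xi_i.$$
The $i$-th summand has expectation $(\tilde\kappa_t/n_t)\,\mathbb E\operatorname{Tr}(S_t\tilde GBG)+o(1)$. So the right side has expectation $o(p)$.

Taking $B=S_t$ shows that $\nabla\Phi(\log\tilde\kappa)\to0$. By Lemma 9, $\kappa$ exists and $\kappa-\tilde\kappa\to0$. Together with (13), this proves
$$p^{-1}\operatorname{Tr}B(G-\bar G)\to0\quad\text{in }L^2.\tag{14}$$

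**Step 2: The prediction risk.** By (12), $Ke=f-\sum_i\theta_ih_i\xi_i$. Therefore
$$e=\bar e+\bar G\Big(De-\sum_i\theta_ih_i\xi_i\Big).\tag{15}$$
Let $\mathbb E_i$ denote expectation over sample $i$, so that $\mathbb E_i[h_i\xi_i]=S_te^i$. For bounded deterministic $v$,
$$\mathbb E[\theta_ih_i\,v^\top\bar G\xi_i]=\frac{\kappa_t}{n_t}\,\mathbb E[v^\top\bar GS_te]+o(1/p).$$
Summing over $i$ in (15) gives $\mathbb E[v^\top e]=v^\top\bar e+o(1)$.

Now multiply (15) by $e^\top B$ and expand
$$\theta_ih_i\,e^\top B\bar G\xi_i=\theta_ih_i\,e^{i\top}B\bar G\xi_i-\theta_i^2h_i^2\,\xi_i^\top G^{i\top}B\bar G\xi_i.$$
As above, the expectations of the first terms sum to $\mathbb E[e^\top B\bar GDe]+o(1)$. By Lemma 10 and (14), the quadratic form in the second term equals $\operatorname{Tr}(B\bar GS_t\bar G^\top)+o(p)$ in $L^2$. Also $\mathbb Eh_i^2=\tilde V_t+o(1)$, where $\tilde V_t=\sigma^2+\mathbb E[e^\top S_te]$. We obtain
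$$\mathbb E[e^\top Be]=\bar e^\top B\bar e+\sum_t\frac{\kappa_t^2\tilde V_t}{n_t}\operatorname{Tr}(B\bar GS_t\bar G^\top)+o(1).\tag{16}$$

With $B=S_s$, this says that $\tilde V$ solves (6) up to $o(1)$. Lemma 9 gives $\tilde V-V\to0$. Taking $B=J_t\Sigma_0J_t^\top$ and using (13) proves the risk formula, since conditioning on $X$ preserves $L^2$ convergence.

**Step 3: The training loss.** Fix $s,t$, and write $k=k_{ts}$ and $F=J_t^\top-kJ_s^\top$. For a sample $i$ of task $s$, the variable $\theta_ix_i^\top J_t^\top G^iJ_sx_i-k$ is bounded in $L^4$ and tends to zero in probability. Its product with $h_i$ is bounded in $L^{8/3}$, and hence tends to zero in $L^2$. By (12),
$$x_i^\top J_t^\top e-\epsilon_i=x_i^\top Fe^i-(1-k)\epsilon_i+o_{L^2}(1).$$

Let $g_i=(x_i^\top Fe^i-(1-k)\epsilon_i)^2$ and $\zeta_i=g_i-\mathbb E_ig_i$. For $j\ne i$, define $\zeta_i^j$ in the same way with $e^{ij}$ in place of $e^i$. The $\zeta_i$ are bounded in $L^2$, and $\|\zeta_i-\zeta_i^j\|_{L^2}=O(p^{-1/2})$.

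Since $\zeta_i^j$ does not involve sample $j$, we have $\mathbb E[\zeta_i^j\zeta_j]=0$. Thus $\mathbb E[\zeta_i\zeta_j]=O(p^{-1/2})$, and $n_s^{-1}\sum_i\zeta_i\to0$ in $L^2$. The average squared residual is therefore
$$\sigma^2(1-k)^2+e^\top F^\top\Sigma_sFe+o_{L^1}(1).$$
Equations (13) and (16) now give the formula for $L_X$.

**Step 4: Removing the assumption on $K$.** Apply Steps 1–3 to $K+\eta I$, and mark the resulting objects by $\eta$. In this step, constants do not depend on $\eta\in(0,1]$.

With probability tending to one, $\operatorname{Sym}M\succeq cI$ and all $\|\hat\Sigma_t\|\le C$. On this event, $\|G_\eta\|\le C$, $\|e_\eta\|\le C$ and $\|e_\eta-e_0\|\le C\eta$. So the risks and losses at $\eta$ and at $0$ differ by at most $C\eta$.

By (14) and (4), $\kappa_\eta\in[c,C]^T$ for all $p\ge p_0(\eta)$. Hence $\|\nabla\Phi_0(\log\kappa_\eta)\|\le C\eta$. For small $\eta$, Lemma 9 yields a solution $\kappa_0$ with $\|\kappa_0-\kappa_\eta\|\le C\eta$. By the bounded inverse in Lemma 9, the deterministic formulas at $\eta$ and at $0$ also differ by at most $C\eta$. Let $p\to\infty$ and then $\eta\to0$. ∎

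## Appendix B. Main Proofs

### B.1 Proof of Lemma 1

We have
$$v^\top Kv=\sum_t\Big[\frac{\rho_t}2\|v_t-v_{t-1}\|^2+\frac{1-\rho_t}2\big(\|v_t\|^2+\|v_{t-1}\|^2\big)\Big]\ge\frac14\sum_t\|v_t-v_{t-1}\|^2.$$
If some $\rho_u<1$, this form also controls $\|v_u\|^2$, and hence $\|v\|^2$. In that case one pass of (1) contracts by at least the factor $\rho_u$.

Now let $\rho_t\equiv1$. For any $v_0,\dots,v_T$,
$$c\|v_0\|^2\le\sum_tv_0^\top\hat\Sigma_tv_0\le C\sum_{t=1}^T\big(\|v_t-v_{t-1}\|^2+2v_t^\top\hat\Sigma_tv_t/\lambda_t\big).$$
If $v_0=v_T$, the last sum is $2v^\top Mv$. It controls $\|v_T\|^2$ and all the increments, so $\operatorname{Sym}M\succeq c'I$. If instead $v_t=A_tv_{t-1}$, the last sum is $\|v_0\|^2-\|v_T\|^2$, so $\|A_T\cdots A_1\|\le1-c'$.

In both cases one pass is an affine contraction. Equation (2) is the first-order condition of (1) at its fixed point. ∎

We also check the sufficient conditions stated after Assumption 3. The case of equal covariances follows from Lemma 12. For Gaussian entries, the pooled design satisfies $\mathbb P(\|Xv\|\le2\eta\sqrt N)\le(C\eta)^N$ for each unit vector $v$, and $\|X\|\le C_1\sqrt N$ with probability tending to one. Take a union bound over an $\eta/C_1$-net of size at most $(3C_1/\eta)^p$. Since $\lim p/N<1$, a small fixed $\eta$ gives $\min_{\|v\|=1}\|Xv\|\ge\eta\sqrt N$ with probability tending to one.

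### B.2 Proof of Theorem 3

Here $f=0$. By (2), $\hat\beta_t^\infty$ is linear and unbiased given $X$. The first inequality in (i) is therefore the Gauss–Markov theorem. Write $D_t=\kappa_t\Sigma_t$ and $\Sigma_\kappa=\sum_t\kappa_t\Sigma_t$.

**The joint estimator.** Apply Theorem 8 with $J_t=I$, $K=0$, $f=0$ and $\lambda_t=p/n_t$. The resulting $\kappa^J$ satisfies
$$n_t/\kappa_t^J=p+\operatorname{Tr}(\Sigma_t\Sigma_{\kappa^J}^{-1}).\tag{17}$$
Substitution in (5) and (6) shows that $V_t^J=\sigma^2n_t/(p\kappa_t^J)$ and $\Omega^J=(\sigma^2/p)\Sigma_{\kappa^J}^{-1}$. Multiplying (17) by $\kappa_t^J$ and summing gives
$$\sum_tn_t/V_t^J=(N-p)/\sigma^2.$$
This is the last statement in (ii). It also shows that $1-p/N$ is bounded away from zero.

**A bound on $Y_t$.** We have $v^\top(K+K^\top)v=\sum_t\|v_t-v_{t+1}\|^2$. The trace of the $(s,s)$ block of (9) is thus
$$2\Big(\operatorname{Tr}W_{ss}-\sum_tw_{st}\Big)=\sum_t\big\|D_s^{1/2}(\bar G_{st}-\bar G_{s,t+1})\big\|_F^2.$$
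The identity $\bar G(K+D)=I$ gives $\bar G_{ss}-\bar G_{s,s+1}=I-\bar G_{ss}D_s$. The term with $t=s$ is therefore
$$\|(I-W_{ss})D_s^{1/2}\|_F^2\ge\operatorname{Tr}D_s-2\operatorname{Tr}(W_{ss}D_s)\ge\kappa_s\big(\operatorname{Tr}\Sigma_s-2n_s\|\Sigma_s\|\big),$$
where we used $\operatorname{Sym}W_{ss}\succeq0$ and $\operatorname{Tr}W_{ss}\le n_s$.

It follows that $n_s-\sum_tw_{st}\ge\kappa_s\Lambda_-$. Applying (11) at an index that maximizes $Y_s$ gives
$$\max_tY_t\le\sigma^2/\Lambda_-.\tag{18}$$

**Part (i).** Put $\bar A_t=(I+D_t)^{-1}$ and $P_t=\bar A_t\bar A_{t-1}\cdots\bar A_{t-T+1}$. Solving the cyclic recursion for $\bar G$ gives
$$\bar G_{ts}=(I-P_t)^{-1}\bar A_t\bar A_{t-1}\cdots\bar A_s\quad(t-T<s\le t),\qquad\Omega_{tt}=\sum_sY_s\bar G_{ts}D_s\bar G_{ts}^\top.\tag{19}$$

Fix a common eigenvector of the covariances. Let $z_s$ be the corresponding eigenvalue of $D_s$, and put $a_s=1/(1+z_s)$ and $P=\prod_sa_s$. Then $a_s^2z_s\le(1-a_s^2)/2$ and $1/P\ge1+\sum_sz_s$. Telescoping shows that, on this eigenvector,
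$$\sum_s\bar G_{ts}^2z_s\le\frac{1-P^2}{2(1-P)^2}\le\frac12+\frac1{\sum_sz_s},\qquad\bar G_{tt}\le\frac1{1-P}\le1+\frac1{\sum_sz_s}.$$
With (18) and (4), these inequalities yield
$$\Omega_{tt}\preceq\frac{\sigma^2}{\Lambda_-}\Big(\frac I2+\Sigma_\kappa^{-1}\Big),\qquad\frac{n_t}{\kappa_t}\le\Lambda_++\operatorname{Tr}(\Sigma_t\Sigma_\kappa^{-1}).\tag{20}$$

Let $\omega=p\kappa^J/\Lambda_+$. By (17), $\omega$ satisfies the second relation in (20) with equality, and $\Omega^J=(\sigma^2/\Lambda_+)\Sigma_\omega^{-1}$.

We claim that $\kappa_t\ge\omega_t$ for all $t$. Let $r=\min_t\kappa_t/\omega_t$, attained at $t$. Then $\Sigma_\kappa\succeq r\Sigma_\omega$, so
$$\frac{\Lambda_++\operatorname{Tr}(\Sigma_t\Sigma_\omega^{-1})}{r}=\frac{n_t}{\kappa_t}\le\Lambda_++\frac{\operatorname{Tr}(\Sigma_t\Sigma_\omega^{-1})}{r}.$$
This forces $r\ge1$. Consequently, for every $t$,
$$\Omega_{tt}\preceq\frac{\sigma^2}{2\Lambda_-}I+\Gamma\,\Omega^J.$$
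Take the trace against $\Sigma_s$ and add $\sigma^2$. The inequality $\Lambda_-+\frac12\operatorname{Tr}\Sigma_s\le\Lambda_+$ completes the proof of (i).

**Part (ii).** For $\operatorname{Re}z>0$, let $P(z)=(I+zD_T)^{-1}\cdots(I+zD_1)^{-1}$. Each factor is a contraction that preserves the norm only of vectors in $\ker D_t$, which it fixes. Since $\Sigma_\kappa\succ0$, we get $\|P(z)\|<1$.

The eigenvalues of $I-P(z)$ therefore have arguments in $(-\pi/2,\pi/2)$. So
$$g(z)=\exp\big\{p^{-1}\operatorname{Tr}\log(I-P(z))\big\}$$
maps the right half-plane holomorphically into itself, with $g(1)>0$. Lemma 13 gives $g'(1)\le g(1)$.

Block elimination shows that $\det(K+zD)=g(z)^p\prod_t\det(I+zD_t)$. Its logarithmic derivative at $z=1$ gives
$$\operatorname{Tr}W=p\,\frac{g'(1)}{g(1)}+\sum_t\operatorname{Tr}(D_t\bar A_t)\le p+\sum_t\kappa_t\operatorname{Tr}\Sigma_t.$$
By (11), $\operatorname{Tr}W=N-\sum_tn_t\lambda_t\kappa_t$. Hence $\Lambda_+\sum_t\kappa_t\ge N-p$. With (18), we conclude that
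$$\sum_t\frac{n_t}{V_t}=\sum_t\frac{\kappa_t}{Y_t}\ge\frac{N-p}{\Gamma\sigma^2}.\qquad∎$$

### B.3 Proof of Corollary 4

If all $\kappa_t$ equal $\kappa$, then $\bar G_{t+j,t}$ acts on an eigenvector of $\Sigma$ as $ab^j/(1-b^T)$. Thus (4) is the finite-$p$ version of (7).

The function $(1-a)/(1-\rho^Ta^T)$ decreases in $a$, because $1-\rho^Ta^T\ge T\rho^Ta^{T-1}(1-a)$. So the left side of (7) increases strictly to infinity. It starts from $0$ if $\rho<1$, and from $\gamma/T<1$ if $\rho=1$. The root is therefore unique, and the finite-p roots converge to it. By uniqueness in Theorem 2, all $\kappa_t$ are equal, and so are all $V_t$.

We have $\bar e_t=-(1-\rho)((1-\rho)I+\kappa\Sigma)^{-1}\beta$ and
$$\sum_{m=0}^{T-1}b^m\,b^{(m+j)\bmod T}=\frac{(b^j+b^{T-j})(1-b^T)}{1-b^2}.$$
Hence $\operatorname{Tr}(\Sigma\Omega_{t+j,t})=\bar e_t^\top\Sigma\bar e_t+V_tc_j+o(1)$. Since $c_0\le k_0<1$, equation (6) gives $V_t=V+o(1)$. The training loss in Theorem 2 then equals $V(1-k_j)^2+2k_jV(c_0-c_j)+o_P(1)$. ∎

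### B.4 Proof of Proposition 5

Let $\tau=\gamma\mu_1$, so that $\gamma\varepsilon\le\tau\le(1+\varepsilon)\gamma\varepsilon$. By (7),
$$1-c_0=\lambda\kappa+\gamma\int\frac{(1-a)(a-a^T)}{(1+a)(1-a^T)}\,dH\le\kappa(\lambda+\tau/2).$$
Since $(1-a)/(1-a^T)\ge\max\{1/T,\,1-a\}$, equation (7) also gives
$$1\ge\lambda\kappa+(1-\varepsilon)\phi+\frac{\gamma\varepsilon\kappa}{1+\kappa}.$$
As $T\to\infty$ we have $\gamma\varepsilon\to\infty$. It follows that $\kappa\to0$ and $\kappa(\lambda+\tau)\le(1+o(1))(1-\phi)$, uniformly in $\lambda$. Therefore
$$V\ge(1-o(1))\,\frac{\lambda+\tau}{\lambda+\tau/2}\cdot\frac{\sigma^2}{1-\phi}.$$

By (17), the limiting joint error is $\sigma^2/(1-\phi)$. For large $T$, the limit of $\Gamma$ is $(\lambda+\tau)/(\lambda+\tau/2-1)$, and $\tau\to\infty$. Theorem 3(i) supplies the matching upper bound. ∎

### B.5 Proof of Proposition 6

For $T\ge3$ we have $\sum_t\Sigma_t=(T/2)I$. Lemma 12 gives $\hat\Sigma_t\succeq c\Sigma_t$ with probability tending to one, so Assumption 3 holds. Here $\Lambda_+=3p/2$ and $\Lambda_-=p$. The value $\kappa^J_t=1-1/T$ solves (17), which gives the joint risk.

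The matrix $W_{tt}$ has rank at most $p/2$ and norm at most one, so (11) gives $\kappa_t\in[1/2,1]$. Then (18) gives $V_t\le2\sigma^2$. Also $Y_t\ge\sigma^2/(2p)$, because $V_t\ge\sigma^2$.

All matrices in (19) are $2\times2$ matrices tensored with $I_{p/2}$. Let $P$ be the $2\times2$ factor of $P_T$. Since $\bar A_sD_s\bar A_s\succeq(I-\bar A_s^2)/3$, telescoping gives
$$\Omega_{TT}\succeq\frac{\sigma^2}{6p}\big[(I-P)^{-1}(I-PP^\top)(I-P)^{-\top}\big]\otimes I_{p/2}.$$
The bracket equals $(I-P)^{-1}+(I-P)^{-\top}-I$. The limiting average risk thus satisfies
$$\tfrac12\operatorname{Tr}\Omega_{TT}\ge\frac{\sigma^2}{12}\big[\operatorname{Tr}(I-P)^{-1}-1\big].$$

Apply the $T$ factors of $P$ successively to a unit vector. Let $(\xi_t,\zeta_t)$ be its coordinates after step $t$ in the frame $(u_t,u_t^\perp)$. With $\delta=2\pi/T$,
$$|\xi_t|\le\tfrac23(|\xi_{t-1}|+\delta),\qquad|\zeta_t-\zeta_{t-1}|\le\delta|\xi_{t-1}|+\delta^2.$$
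Hence $|\xi_t|\le(2/3)^t+2\delta$ and $\zeta_T-\zeta_0=O(1/T)$. This means that $P=\operatorname{diag}(0,1)+O(1/T)$.

For large $T$, the eigenvalues of $P$ are real and equal to $O(1/T)$ and $1-O(1/T)$. Both are less than one, since $\|P\|<1$. Therefore $\operatorname{Tr}(I-P)^{-1}\ge cT$. ∎

### B.6 Proof of Theorem 7

Define
$$d\nu=\frac{\gamma(1-a)^2}{(1-b^2)(1-b^T)}\,dH,\qquad q=\frac{1-b^2}{1-a}\ge1+b.$$
Then
$$k_j=\int qb^j\,d\nu,\qquad d_j=\int(1-b^j)(1-b^{T-j})\,d\nu.$$
Thus $k_j$ decreases strictly, $d_j$ is concave and symmetric about $T/2$, and
$$k_j+d_j\le k_0<1.\tag{21}$$
The function $\psi(k,d)=(1-k)^2+2kd$ increases in $d$. It decreases strictly in $k$ on the region $k+d<1$.

**Part (i).** If $j+1\le\lceil T/2\rceil$, then $d_j\le d_{j+1}$. By (21), $\ell_j<\psi(k_{j+1},d_j)\le\ell_{j+1}$.

**Part (ii).** For $0\le j\le T-2$,
$$\ell_{j+1}-\ell_j=(k_j-k_{j+1})(2-k_j-k_{j+1}-2d_j)-2k_{j+1}(d_j-d_{j+1}).\tag{22}$$
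Let $\eta>0$ be the minimum of $1/b-1=(1+\kappa s)/\rho-1$ on the support of $H$. By hypothesis, its maximum is at most $2\eta$. With $u=b^j$ and $v=b^{T-j}\le b$, we get
$$k_j-k_{j+1}\ge\eta k_{j+1},\qquad d_j-d_{j+1}=\int(1/b-1)(v-ub)\,d\nu\le2\eta\int(v-ub)_+\,d\nu.$$

Since $k_0<1$ and $q\ge1+b$,
$$2-k_j-k_{j+1}-2d_j>\int E\,d\nu,\qquad E=(1+b)(2-u-ub)-2(1-u)(1-v)\ge0.$$
Moreover,
$$E-4(v-ub)=2(b-v)+u\big[2(1-v)-(1-b)^2\big]\ge0.$$
So (22) is strictly larger than $\eta k_{j+1}\int[E-4(v-ub)_+]\,d\nu\ge0$.

Now let $\chi>2$. Choose $H$ on $\{1,\chi\}$, with positive mass at $1$, and $r\in(0,1)$ such that $r\mu_2/\mu_1>2$. Fix $\kappa>0$, and set $\rho=1$ and $\lambda=(1-r)/\kappa$. For each $T$, choose $\gamma$ so that $k_0=r$. Then (7) holds, and $\gamma<T$ because $(1-a)/(1-a^T)>1/T$.

As $T\to\infty$, we have $\gamma\to r/\int(1-a)\,dH$. The atom at $1$ dominates $k_{T-2}$ and $k_{T-1}$, so $k_{T-2}/k_{T-1}\to1+\kappa$. Apply (22) with $j=T-2$, using $d_{T-2}-d_{T-1}=d_2-d_1$:
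$$\limsup_{T\to\infty}\frac{\ell_{T-1}-\ell_{T-2}}{k_{T-1}}\le2\kappa-2r\,\frac{\int a(1-a)^2(1+a)^{-1}dH}{\int(1-a)\,dH}=\kappa\Big(2-\frac{r\mu_2}{\mu_1}+O(\kappa)\Big).$$
This is negative for small $\kappa$.

**Part (iii).** We have $\kappa\le1/\lambda$. If $\kappa$ had a positive limit along a subsequence, then $k_0$ would converge to $\phi T\int(1-a)/(1-a^T)\,dH>\phi\ge1$. This contradicts (7). Hence $\kappa\to0$, and $b\to1$ uniformly on the support of $H$. It follows that
$$\frac{1-k_j}{\kappa}=\lambda+\gamma\int\frac{1-a}{\kappa}\cdot\frac{1-b^j}{1-b^T}\,dH\to\lambda+j\phi\mu_1,\qquad\frac{2d_j}{\kappa^2}\to j(T-j)\phi\mu_2.$$
This proves the limit. The last increment of the limiting curve is $\phi\big[2\lambda\mu_1+(2T-3)\phi\mu_1^2-(T-3)\mu_2\big]$, which gives the criterion.

**Part (iv).** For $1\le j\le T-1$, put $\vartheta_j=j(T-j)/(T-1)\ge1$. The function
$$j\mapsto\frac{1-b^j}{j}=\int_0^{\log(1/b)}e^{-jy}\,dy$$
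is log-convex. The product of its values at $j$ and $T-j$ is therefore largest at $j=1$. Together with the concavity of $d_j$, this gives $d_1\le d_j\le\vartheta_jd_1$.

Since $d_0=0$, $d_{T-1}=d_1$ and $k_j+d_1<1$,
$$\ell_j-\ell_0\le\vartheta_j\big[\psi(k_j,d_1)-\ell_0\big]\le\vartheta_j\big[\psi(k_{T-1},d_1)-\ell_0\big]=\vartheta_j(\ell_{T-1}-\ell_0).$$
Maximizing $\vartheta_j$ gives the upper bound on $\mathrm{RS}$.

For sharpness, apply (iii) with $\rho=1$, $\gamma\uparrow T$ and $\lambda=\mu_1=1$. Then let $\mu_2\to\infty$ through two-point laws. The limiting curve divided by $\mu_2$ tends to $j(T-j)$, whose recovery score is $1-(T-1)/\lfloor T^2/4\rfloor$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 10** (Bai and Silverstein, 2010, Lemma B.26, and Rosenthal's inequality). *Let $z\in\mathbb R^p$ have i.i.d. entries as in Assumption 1. For deterministic $B$ and $v$,*
$$\mathbb E|z^\top Bz-\operatorname{Tr}B|^4\le Cp^2\|B\|^4,\qquad\mathbb E|v^\top z|^8\le C\|v\|^8.$$

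**Lemma 11** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *Let $F$ be a square-integrable function of independent variables, and let $F^i$ be any such function not involving the $i$-th variable. Then $\operatorname{Var}F\le\sum_i\mathbb E(F-F^i)^2$.*

**Lemma 12** (Bai and Yin, 1993; Bai and Silverstein, 2010, Chapter 5). *Let $Z\in\mathbb R^{n\times p}$ have entries as in Assumption 1, with $p/n\to\gamma$. In probability, the largest eigenvalue of $Z^\top Z/n$ tends to $(1+\sqrt\gamma)^2$. If $\gamma<1$, the smallest tends to $(1-\sqrt\gamma)^2$.*

**Lemma 13** (Schwarz–Pick). *A holomorphic map $g$ of the right half-plane into itself satisfies $|g'(z)|\le\operatorname{Re}g(z)/\operatorname{Re}z$.*
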